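# Synchronization can destabilize two-phase optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase optimizers such as DiLoCo periodically give all workers the same parameters, but let each keep its own momentum. We ask what becomes of the differences between these momenta. In linear regression they evolve under a second effective spectrum, which is absent with one worker and which no outer optimizer can change. As a result, workers with EMA (heavy ball) momentum that converge separately can diverge when averaged, however small the minibatch noise. We find the exact momentum threshold for this effect. We then determine, up to constants, the optimally tuned large-batch convergence time for all nine pairings of inner and outer momentum rules. At condition number $\kappa$ and sync time $\kappa^{1/3}$, inner EMA momentum alone, outer momentum alone, and two stacked EMA momenta all need order $\kappa^{2/3}$ steps. Inner EMA with outer Nesterov momentum, the pairing used by DiLoCo, attains the optimal $\kappa^{1/2}$.

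## 1 Introduction

Communication is a major cost of distributed training. DiLoCo [2] reduces it by letting $R$ workers take $S$ local steps, after which an outer optimizer uses their average displacement to update the shared parameters. Both phases use momentum, and the inner momenta are never communicated.

Agarwala [1] studied two parts of this design in linear regression. Without momentum, the number of workers affects only the noise. With one worker and two momenta (Super Lookahead, or SLA), and with the inner momentum reset each cycle, the outer optimizer sees an effective spectrum $1-F_{11}$. Here $F$ is the $2\times2$ matrix describing a cycle of inner steps. Related work bounds effective condition numbers [3], gives guarantees for outer momentum [4], and studies outer restarts [5]. Sharma et al. [6] give an exact mean-square stability criterion for any number of workers. The analyses in [3–6] use inner optimizers that carry no state between cycles.

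Less is known when they do. Yu et al. [7] analyze local momentum with averaged buffers. Iacob et al. [8] allow the buffers to stay local, and prove convergence under randomized synchronization for $\eta\lambda_{\max}\le(1-\beta_{\rm in})/4$, a range too small for acceleration. Failures of local momentum methods on toy problems have been observed numerically [8, 9].

We ask whether extra workers still affect only the noise when each keeps its own momentum. They do not:

- Momentum differences between workers are multiplied, on average, by $F_{22}$ in each cycle. If $|F_{22}|>1$, arbitrarily weak noise makes the expected loss diverge.
- For EMA momentum, this happens at some learning rate that is stable for one worker exactly when $(1+\beta_{\rm in})\beta_{\rm in}^S<3\beta_{\rm in}-1$. For Nesterov momentum it never does.

We then optimize over all learning rates and momenta, for $2\le S\lesssim\sqrt\kappa$:

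- A second worker raises the convergence time of inner EMA momentum from $\sqrt\kappa$ to $\min\{S\sqrt\kappa,\kappa/S\}$.
- Two EMA momenta are, up to a constant, no faster than the better one alone. Outer Nesterov momentum restores $\sqrt\kappa$.

The mechanism resembles Turing's diffusion-driven instability [10], and separating the mean from the differences is standard for coupled oscillators [11]. To our knowledge, the thresholds and rates here are new.

## 2 Basics of multi-worker linear regression

We use the model of [1], with $D$ datapoints, Jacobian $J$ and MSE loss, and assume that the targets can be fit exactly. Moving the optimum to the origin and restricting to the row space of $J$ gives
$$\mathcal L(\theta)=\tfrac12\theta^\top H\theta,\qquad H=J^\top J/D\succ0 .$$
The minibatch gradient is $H_t\theta$, where $H_t=J^\top P_tJ/B$ and $P_t$ selects $B$ random datapoints, independently across steps and workers.

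Let $N=\mathbb E(H_t-H)^2$. We call $\|N\|^{1/2}$ the *noise level*. It vanishes at large batch size, since $\|N\|\le\|H\|\max_i\|J_i\|^2/B$, where $J_i$ are the rows of $J$. The noise is *non-degenerate* if $N\succ0$. This holds whenever the NTK $JJ^\top/D$ is invertible and $B<D$, because $P_t/B-I/D$ is then invertible.

In cycle $n$, each worker sets $\psi=\theta_n$, keeps its velocity $v$, and repeats $S$ times
$$v\leftarrow\beta v-hH_t\psi,\qquad 
\psi\leftarrow\begin{cases}\psi+v&\text{(EMA)}\\ \psi+\beta v-hH_t\psi&\text{(Nesterov).}\end{cases}$$
The outer optimizer forms $\Delta_n=\theta_n-\frac1R\sum_k\psi_k$ and applies
$$m_{n+1}=bm_n+\Delta_n,\qquad 
\theta_{n+1}=\theta_n-\gamma\cdot\begin{cases}m_{n+1}&\text{(EMA)}\\ \Delta_n+bm_{n+1}&\text{(Nesterov).}\end{cases}$$
All buffers start at zero, $h,\gamma>0$, and $\beta,b\in[0,1)$. In the units of [1], $\beta=\beta_{\rm in}$, $b=\beta_{\rm out}$, $h=\eta(1-\beta)$ and $\gamma=\nu(1-b)$.

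For an eigenvalue $\lambda$ of $H$, write $a=h\lambda$, and let $\delta=1-\beta$. The expected inner step acts on $(\psi,v)$ by
$$M=\begin{pmatrix}1-a&\beta\\-a&\beta\end{pmatrix}\ \text{(EMA)},\qquad 
M=\begin{pmatrix}1-(1+\beta)a&\beta^2\\-a&\beta\end{pmatrix}\ \text{(Nesterov)}.$$
The EMA matrix is stable exactly when $0<a<2(1+\beta)$. We set $F=M^S$ and
$$p=1-F_{11},\qquad f=F_{22},\qquad \ell=-F_{12}F_{21},\qquad q=\det F-f=\ell-pf .$$
We assume $S\ge2$ unless stated otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Stochastic dynamics of multi-worker SLA

### 3.1 A second effective spectrum

Let $\bar v$ be the average velocity. In expectation, each eigenmode obeys $\Delta_n=p\theta_n-F_{12}\bar v_n$ and $\bar v_{n+1}=F_{21}\theta_n+f\bar v_n$. The transition matrix of $(\theta,m,\bar v)$ therefore has characteristic polynomial
$$\chi(z)=(z-1)(z-b)(z-f)+\gamma\,G(z)(pz+q),\tag{1}$$
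where $G(z)=z$ for outer EMA and $G(z)=(1+b)z-b$ for outer Nesterov. This is deterministic one-worker SLA, and it does not depend on $R$.

With several workers there are further modes. Two workers start each cycle from the same parameters, so the parameters cancel from their expected difference:
$$\mathbb E[v_{n+1,1}-v_{n+1,2}\mid\text{past}]=f\,(v_{n,1}-v_{n,2}).\tag{2}$$
The outer optimizer does not appear in (2). Minibatch noise both excites these modes and carries them into the shared parameters.

**Theorem 1.** *Let $R\ge2$, let the inner rule be EMA, and let the noise be non-degenerate. Suppose $|f|>1$ at some eigenvalue of $H$. Then for either outer rule, any $\gamma$ and $b$, and every $\theta_0$ outside a proper subspace, there is $c>0$ with*
$$\mathbb E\,\mathcal L(\theta_n)\ge c\,|f|^{2n}\qquad(n\ge2).$$
*If the outer rule is an arbitrary function of the history, the same bound holds for the sum of the workers' losses before the last step of cycle $n$.*

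The proof is in Appendix A.1. The batch size affects only $c$, so no batch size that leaves the noise non-degenerate prevents divergence.

### 3.2 Stable workers can diverge together

It remains to find when $|f|>1$. Let $a_c$ be the smallest $a>0$ with $|f|\ge1$.

**Theorem 2.**

*(a) For EMA momentum,*
$$\max_{0\le a\le2(1+\beta)}|f|=\frac{2\beta-(1+\beta)\beta^S}{1-\beta},$$
*attained at $a=2(1+\beta)$. Some stable $M$ therefore has $|f|>1$ exactly when $(1+\beta)\beta^S<3\beta-1$. The threshold in $\beta$ decreases from $\sqrt2-1$ at $S=2$ to $1/3$ as $S\to\infty$.*

*(b) For EMA momentum with $\beta>1/2$, we have $a_c\le\min\{4,\ 13S\delta+36/S^2\}$. If $S\delta\le1/4$, then also $a_c\ge\frac12\max\{S\delta,S^{-2}\}$.*

*(c) For Nesterov momentum, $|f|\le\beta$ whenever $M$ is stable.*

The proof is in Appendix B.2. To see the mechanism, take $\beta$ near 1. The inner dynamics nearly conserves an energy whose level sets are tilted ellipses in the $(\psi,v)$ plane. Erasing the gap in $\psi$ while keeping the gap in $v$ can raise this energy by a fraction of order $a$, while friction removes a fraction of about $S\delta$ per cycle. The gain is realized when a cycle spans roughly a whole number of half oscillations, which requires $a\gtrsim S^{-2}$.

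Consider plain averaging ($\gamma=1$, $b=0$) with weak noise, $\beta$ above the threshold, and $h\lambda_{\max}$ just below $2(1+\beta)$. The loss converges if the workers never communicate. It also converges if they communicate at every step, since then $f=\beta$. Both facts follow from the upper bound in Appendix A.2. Yet it diverges if they communicate every $S$ steps.

For example, $S=2$ gives $f=\beta(\beta-a)$. At $\beta=0.9$ one worker is stable up to $\eta\lambda=38$, while two diverge from $\eta\lambda\approx20.1$.

### 3.3 Removing the instability

EMA momentum can be repaired without extra communication. Let $\psi^-=\psi-v$ be the previous iterate, and for $\beta>0$ put $y_\pm=\psi\pm\sqrt\beta\,\psi^-$. In these coordinates
$$M=\begin{pmatrix}r&r+\sqrt\beta\\ r-\sqrt\beta&r\end{pmatrix},\qquad r=\frac{1+\beta-a}2 .$$
Every power of this matrix has equal diagonal entries. Suppose the workers average $y_+$ and keep $y_-$ local. Their expected mean follows ordinary heavy ball, and the multiplier in (2) becomes $\frac12\operatorname{tr}F$. Its modulus is at most the spectral radius of $F$, so the one-worker stability range and rate are recovered as the noise vanishes.

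## 4 When dual momentum is needed

With one worker and no noise, a single tuned momentum already has the optimal worst-case rate on $[1/\kappa,1]$. We now show that with two workers, a second momentum can give a polynomial gain.

### 4.1 Optimal convergence times

Let $\rho^*$ be the largest modulus, over $\lambda\in[1/\kappa,1]$, of the roots of $\chi$ and, when $R\ge2$, of $f$. This quantity governs the stochastic algorithm (Appendix A.2).

**Proposition 3.** *Fix the hyperparameters. Let $\bar\rho(\sigma)$ be the supremum of $\limsup_n(\mathbb E\mathcal L(\theta_n))^{1/(2n)}$ over all $\theta_0$ and all problems, of any dimension, with spectrum in $[1/\kappa,1]$ and noise level at most $\sigma$. Then $\bar\rho(\sigma)\ge\rho^*$ for every $\sigma>0$, and $\bar\rho(\sigma)\to\rho^*$ as $\sigma\to0$.*

We define the optimal convergence time, in inner steps, by
$$t^*=\inf\frac{S}{\log(1/\rho^*)}.$$
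The infimum runs over all $h,\gamma,\beta,b$ with $\rho^*<1$. A phase without momentum has $\beta=0$ or $b=0$, and its learning rate is still tuned.

**Theorem 4.** *There is an absolute $c_0>0$ such that, for $R\ge2$ and $2\le S\le c_0\sqrt\kappa$, the time $t^*$ is given up to absolute constants by:*

| | No outer momentum | Outer EMA | Outer Nesterov |
|---|---|---|---|
| **No inner momentum** | $\kappa$ | $\sqrt{S\kappa}$ | $\sqrt{S\kappa}$ |
| **Inner EMA** | $\min\{S\sqrt\kappa,\ \kappa/S\}$ | $\min\{\sqrt{S\kappa},\ \kappa/S\}$ | $\sqrt\kappa$ |
| **Inner Nesterov** | $\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |

*For $R=1$, every entry in the last two rows is $\sqrt\kappa$.*

The proof is in Appendix C. By Proposition 3, the lower bounds hold at every positive noise level. The upper bounds hold below a noise level that does not depend on the dimension.

More communication can thus be polynomially worse. With inner EMA alone, $t^*\asymp\kappa^{3/4}$ at $S\asymp\kappa^{1/4}$, while $t^*\asymp\kappa^{1/2}$ at $S\asymp\kappa^{1/2}$.

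### 4.2 Why outer Nesterov momentum succeeds

Theorem 2(b) limits the inner momentum that can be combined with a large learning rate, so the remaining acceleration must come from the outer phase. The outer optimizer sees the transfer function
$$\frac{pz+q}{z-f}=p+\frac{\ell}{z-f}.$$
The second term is a delay: part of the response to $\theta_n$ arrives in later cycles, through the retained velocity.

At $\gamma\asymp1$, outer EMA momentum damps each oscillating mode at a rate of order $1-b$, and the delay removes damping of order $\ell$. This keeps $b$ away from 1. Outer Nesterov momentum adds damping of order $p$, and we can arrange $\ell\ll p$ on the whole spectrum.

Resetting the inner velocity, as in the two-dimensional reduction of [1], removes both the delay and the modes in (2). Outer EMA momentum then also attains $\sqrt\kappa$ (Appendix C.2). The separation in the middle row therefore depends on the retained inner state.

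## 5 Discussion

The two diagonal entries of $F$ play complementary roles. The entry $F_{11}$ sets the problem given to the outer optimizer, while $F_{22}$ decides whether the workers stay together. Learning rates tuned on one worker need not transfer to two, even at very large batch size. Given inner EMA momentum, as in Adam, Nesterov momentum is the only one of the three outer rules that is optimal at every sync time in Theorem 4.

Our analysis assumes a fixed Hessian and constant hyperparameters. It concerns expected loss, and makes no almost-sure claim. The constants in Theorem 4 are not optimized, and we do not quantify how small the noise must be for its upper bounds.

The instability is most pronounced when $S(1-\beta)\lesssim1$. For much longer cycles, inequality (3) below shows that most oscillating modes are safe, but an unstable window persists next to the one-worker edge of stability. Whether neural network training enters this window is an experimental question.

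## References

[1] A. Agarwala. High dimensional theory of two-phase optimizers. arXiv:2603.26954, 2026.

[2] A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

[3] Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[4] A. Khaled et al. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

[5] K. Topollai et al. Outer-momentum restarting in high-dimensional two-phase optimization. arXiv:2605.28585, 2026.

[6] N. Sharma et al. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623, 2026.

[7] H. Yu, R. Jin and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.

[8] A. Iacob et al. DES-LOC: Desynced low communication adaptive optimizers for training foundation models. arXiv:2505.22549, 2025.

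[9] A. Iacob et al. MT-DAO: Multi-timescale distributed adaptive optimizers with local updates. arXiv:2510.05361, 2025.

[10] A. M. Turing. The chemical basis of morphogenesis. Phil. Trans. R. Soc. B 237, 1952.

[11] L. M. Pecora and T. L. Carroll. Master stability functions for synchronized coupled systems. Phys. Rev. Lett. 80, 1998.

[12] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4, 1964.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Stochastic dynamics

Define $u_0=0$, $u_1=1$ and $u_{n+1}=(\operatorname{tr}M)u_n-(\det M)u_{n-1}$. By Cayley–Hamilton,
$$M^n=u_nM-(\det M)u_{n-1}I .$$

### A.1 Proof of Theorem 1

Let $w$ be a unit eigenvector for the given eigenvalue, and let $d_n=\langle w,v_{n,1}-v_{n,2}\rangle$ at the start of cycle $n$. By (2) and Jensen's inequality, $\mathbb Ed_n^2\ge f^{2(n-1)}\mathbb Ed_1^2$.

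**Noise excites the mode.** Let $H',H''$ be the first minibatch Hessians of workers 1 and 2. Averaging over the later minibatches gives
$$\mathbb E[d_1\mid H',H'']=-hs\,\langle w,(H'-H'')\theta_0\rangle,\qquad s=(0,1)\,M^{S-1}(1,1)^\top .$$
The second column of $M$ is $\beta(1,1)^\top$, so $s=f/\beta\ne0$. Hence $\mathbb Ed_1^2>0$ unless $\theta_0$ is orthogonal to every value of $(H_t-H)w$. Since $N\succ0$, this exception is a proper subspace.

**The mode reaches the workers' parameters.** Let $\psi_k$ be the parameters of worker $k$ after $S-1$ steps of cycle $n$. Given the start of that cycle, $\langle w,\psi_1-\psi_2\rangle$ has mean $u_{S-1}M_{12}d_n$.

If $u_{S-1}=0$, then $M^{S-1}$ is a multiple of the identity with determinant $\beta^{S-1}$. This would give $|f|=\beta^{(S+1)/2}<1$. So $u_{S-1}\neq0$, and $\sum_k\mathbb E\|\psi_k\|^2\ge c|f|^{2n}$. Nothing so far depends on the outer rule, and $H\succ0$, so the second claim follows.

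**The mode reaches the shared parameters.** Condition on everything before the last inner step. The centered part of $\theta_{n+1}$ is a fixed nonzero multiple of $\sum_k(H_{t,k}-H)\psi_k$. The summands are conditionally independent, so this sum has conditional mean square $\sum_k\psi_k^\top N\psi_k$. Since $N\succ0$, the first claim follows. ∎

The argument uses only $s\ne0$ and $u_{S-1}M_{12}\ne0$. It also applies to inner Nesterov momentum, with $(1+\beta,1)^\top$ in the definition of $s$. For $\beta>0$, both quantities are polynomials in $\lambda$ that are nonzero at $\lambda=0$. So for either inner rule, the lower bound $c|f|^{2n}$ holds for all but finitely many $\lambda$, whatever the size of $f$.

### A.2 Proof of Proposition 3

**Lower bound.** Take $J=\sqrt{D\lambda}\,I$ and $B=D-1$. The noise is non-degenerate, and its level tends to zero as $D\to\infty$. If $R\ge2$, the preceding remark gives $\bar\rho(\sigma)\ge|f|$ for all but finitely many $\lambda$. (If $\beta=0$, then $f=0$.)

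Next write $\mathbb E\theta_n=\Pi_n(\lambda)\theta_0$. Cramer's rule gives
$$\sum_{n\geq0}\Pi_n(\lambda)z^{-n-1}=\frac{(z-b)(z-f)}{\chi(z)} .$$
We check that nonzero roots of $\chi$ cancel for only finitely many $\lambda$.

- If $b>0$, then $\chi(b)=\gamma G(b)(pb+q)$ is a nonzero polynomial in $\lambda$, because $\deg p=S>\deg q$.
- If $\beta>0$, then $\chi(f)=\gamma G(f)\ell$ is a nonzero polynomial, because $\deg f=S-1\geq1$ and $\ell=aM_{12}u_S^2$.

For all other $\lambda$, $\limsup_n|\Pi_n|^{1/n}$ is the largest root modulus. Now use $\mathbb E\mathcal L(\theta_n)\ge\mathcal L(\mathbb E\theta_n)$ and continuity in $\lambda$.

**Upper bound.** This part also holds for $S=1$. The full state obeys $X_{n+1}=T_nX_n$, with i.i.d. matrices $T_n$ of mean $\bar T$. The matrix $\bar T$ splits orthogonally into the blocks described by (1) and (2). Fix $\rho>\rho^*$. Compactness of $[1/\kappa,1]$ gives $\|\bar T^n\|^2\le C\rho^{2n}$.

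For $\sigma\le1$, telescoping over the $S$ independent steps gives $\mathbb E\|(T_n-\bar T)X\|^2\le C'\sigma^2\|X\|^2$. Neither constant depends on the problem. The terms of
$$X_n=\bar T^nX_0+\sum_{j<n}\bar T^{\,n-1-j}(T_j-\bar T)X_j$$
are orthogonal in $L^2$. Induction then gives $\mathbb E\|X_n\|^2\le C\|X_0\|^2(\rho^2+CC'\sigma^2)^n$. Let $\sigma\to0$, and then $\rho\to\rho^*$. ∎

## B The inner transition matrix

### B.1 Basic estimates

Let $\beta>0$ and $\xi=(M_{11}-M_{22})^2/(-4M_{12}M_{21})$. If $\xi<1$, the eigenvalues of $M$ are $\sqrt{\det M}\,e^{\pm i\phi}$, and the diagonal entries of $F$ are
$$(\det M)^{S/2}\Big(\cos S\phi\pm\sqrt{\xi/(1-\xi)}\,\sin S\phi\Big).$$
Therefore
$$F_{11}^2,\ f^2\le\frac{(\det M)^S}{1-\xi}.\tag{3}$$

For EMA momentum, $F_{11}=u_{S+1}-\beta u_S$ and $f=\beta(u_S-u_{S-1})$. The recurrence for $u_n$ can be written in either of the forms
$$u_{n+1}=\beta u_n+1-a\sum_{j\le n}u_j,\qquad u_{n+1}-u_n=\beta(u_n-u_{n-1})-au_n .$$
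These give
$$p=a\sum_{j=1}^Su_j,\qquad q=a\sum_{j=1}^{S-1}\beta^{S-j}u_j,\qquad \ell=a\beta u_S^2 .\tag{4}$$
Put $\tau_n=1+\beta+\dots+\beta^{n-1}$, $\tau=\tau_S$ and $a_1=1/(2S\tau)$.

**Lemma 5.** *For EMA momentum and $0<a\le a_1$,*
$$\tfrac14aS\tau\le p\le aS\tau,\qquad0\le q\le p,\qquad \ell\ge\tfrac14a\beta\tau^2,\qquad-\tfrac12\le f\le\beta^S .$$

*Proof.* Induction on the first form of the recurrence gives $\tau_n/2\le u_n\le\tau_n$ for $n\le S$, because $0\le a\sum_{j\le n}u_j\le1/2$. Now apply (4), together with $\tau_j\ge j\tau/S$ and $f=\beta^S-q$. ∎

**Lemma 6.** *Let $S\delta\le1/4$. Then $|f|\le e^{-S\delta/6}$ for $0<a\le\frac12\max\{S^{-2},S\delta\}$ with EMA momentum, and for $0<a\le1/8$ with Nesterov momentum.*

*Proof.* Note that $\beta\ge7/8$ and $\beta^S\ge3/4$. First let $a\le1/(2S^2)$, and iterate $M$ from $(\psi_0,v_0)=(0,1)$, so that $f=v_S$. Both rules satisfy
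$$v_n=\beta^n-a\sum_{j<n}\beta^{n-1-j}\psi_j .$$
Induction gives $0\le\psi_n\le n$ and $1/2\le v_n\le\beta^n$ for $n\le S$, which suffices.

For larger $a$ we have $\delta^2/a\le S\delta/2$. We use (3) with $1/(1-\xi)\le e^{4\xi/3}$, valid for $\xi\le1/4$.

For EMA momentum, $\xi\le(\delta^2/a+a)/2\le S\delta/2$, so $f^2\le e^{-S\delta/3}$.

For Nesterov momentum, $\xi\le(\delta^2/a+4a)/3\le S\delta/6+4a/3<1/4$ and $\det M=\beta(1-a)$. Hence $f^2\le e^{-7S\delta/9-(S-16/9)a}\le e^{-S\delta/3}$. ∎

### B.2 Proof of Theorem 2

**(a)** The case $\beta=0$ is trivial. Otherwise,
$$u_n=\beta^{(n-1)/2}\,U_{n-1}\!\Big(\frac{1+\beta-a}{2\sqrt\beta}\Big),$$
where $U_{n-1}$ is the Chebyshev polynomial of the second kind. Its argument ranges over a symmetric interval containing $[-1,1]$, so its modulus is largest at the endpoints. Thus $|u_n|\le\tau_n$, and $u_n=(-1)^{n-1}\tau_n$ at $a=2(1+\beta)$.

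The maximum of $|f|$ is therefore $\beta(\tau_S+\tau_{S-1})$, which equals the stated expression. It increases in both $\beta$ and $S$. It equals $2\beta+\beta^2$ at $S=2$ and tends to $2\beta/(1-\beta)$, which gives the two thresholds.

**(b)** Part (a) gives $a_c<4$. If $(S+1)\delta>3/4$, then $13S\delta>4$, and the upper bound holds. Suppose instead that $(S+1)\delta\le3/4$.

The numbers $s_j=\sin\frac{j\pi}{2S-1}$, for $0\le j<S$, increase from $0$ to at least $\sqrt3/2$, with gaps at most $\pi/(2S-1)$. Choose $j$ with
$$\sqrt{(S+1)\delta}\le s_j\le\sqrt{(S+1)\delta}+\frac{\pi}{2S-1}.$$
Set $a=(1-\sqrt\beta)^2+4\sqrt\beta\,s_j^2$, so that $a\le13S\delta+36/S^2$. The eigenvalue angle is $\phi=2j\pi/(2S-1)$. Since $S\phi=j\pi+\phi/2$ and $(S-1)\phi=j\pi-\phi/2$,
$$|f|=\beta^{S/2}\,\frac{|\sqrt\beta\sin S\phi-\sin(S-1)\phi|}{\sin\phi}=\beta^{S/2}\,\frac{1+\sqrt\beta}{2\cos(\phi/2)} .$$
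Hence $f^2\ge\beta^{S+1}/(1-s_j^2)\ge1$. The lower bound on $a_c$ is Lemma 6.

**(c)** Assume $\beta>0$, and again iterate from $(0,1)$. For $a\le1$, let $W_n=a(\psi_n-\beta v_n)^2+v_n^2$. Expanding gives
$$W_n-W_{n+1}=a^2(1-a)\psi_n^2+(1-\beta^2+a\beta^2)v_n^2\ge0 .$$
So $f^2\le W_S\le W_1=\beta^2$.

For $a>1$, we have $\det M<0$ and $\det(\beta I-M)=a\beta^2>0$. The eigenvalues of a stable $M$ therefore satisfy $-1<\omega_-<0<\omega_+<\beta$. Then $|u_S|=|\omega_+^S-\omega_-^S|/(\omega_+-\omega_-)\le1$. Since $f=\omega_+^S+(\beta-\omega_+)u_S$, we get $|f|\le\beta$. ∎

## C Proof of Theorem 4

We take $c_0\le1/6$, so that $\kappa\ge36S^2$.

### C.1 Lower bounds

The polynomial $\Pi_n$ of Appendix A.2 has degree at most $nS$, and $\Pi_n(0)=1$. By the extremal property of Chebyshev polynomials,
$$\max_{[1/\kappa,1]}|\Pi_n|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{nS}.$$
The uniform bound on $\bar T^n$ in Appendix A.2 then gives $t^*\gtrsim\sqrt\kappa$ for every entry and every $R$.

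For the remaining bounds, $R\ge2$ and the inner rule is EMA, possibly with $\beta=0$. The outer rule is either EMA, or Nesterov with $\beta=0$. Let $\varepsilon=1-\rho^*>0$ and $a_0=h/\kappa$, so that $a$ ranges over $[a_0,h]$. The roots $z_i$ of $\chi$ satisfy $\varepsilon\le|1-z_i|\le2$, which gives
$$0<\chi(1)\le8,\qquad\varepsilon\chi'(1)\le3\chi(1),\qquad\varepsilon^2\chi''(1)\le6\chi(1).\tag{5}$$
Also $\chi(1)=\gamma(p+q)=\gamma\det(I-F)$.

**Case 1: $h>16$.** The polynomial $a\mapsto\det(I-F)$ vanishes at $0$. At any of its complex zeros, $M$ has an eigenvalue $\omega$ of modulus 1, so $|a|=|1+\beta-\omega-\beta/\omega|\le4$. For $\beta>0$ the zeros of $f$ also satisfy $|a|\le4$, because $|u_n|$ is strictly increasing when $|a|>4$.

For $|\alpha|\le4$ we have $|a_0-\alpha|\le|h-\alpha|/2$. Factor both polynomials and compare their values at $a_0$ and $h$. This gives $\chi(1)\le8/\kappa$ and $|f|\le1/2$ at $a_0$.

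The roots of $\chi$ have product $bf$, so one of them has modulus at most $2^{-1/3}$. Hence $\varepsilon^2\lesssim1/\kappa$. If $\beta=b=0$, two roots vanish and $\varepsilon\le8/\kappa$.

In the other two cases $h\le16$, so $a_0\le a_1$. Put $a_*=\min\{h,a_1\}\in[a_0,h]$. Lemma 5 and (5) give
$$\gamma p\le8\ \text{ at }a_*,\qquad \chi(1)\le2\gamma a_0S\tau\ \text{ at }a_0,\qquad\frac{a_0}{a_*}=\frac{\max\{1,2S\tau h\}}\kappa .\tag{6}$$
At $a_0$ we have $p,q\ge0$, so $\chi'(1)\ge(1-b)(1-f)$ and $\chi''(1)\ge2(1-f)$.

**Case 2: $h\le16$ and $\beta\le1/2$.** Here $\tau\le2$, and (6) with Lemma 5 gives $\gamma\le32/(a_*S\tau)$. At $a_0$ it follows that $\chi(1)\le64a_0/a_*\lesssim S/\kappa$, while $1-f\ge1/2$. By (5), $\varepsilon^2\lesssim S/\kappa$. If $b=0$, then $\varepsilon\lesssim S/\kappa$.

**Case 3: $h\le16$ and $\beta>1/2$.** The outer rule is EMA. A stable real cubic satisfies the Schur–Cohn inequality $\prod_{i<j}(1-z_iz_j)>0$. Expanding this product in the coefficients of (1) gives
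$$\gamma(q+bfp)<(1-b)(1-f)(1-bf).$$
Since $q=\ell-fp$, at $a_*$ we obtain
$$\gamma\ell<(1-b)\big[(1-f)(1-bf)+\gamma fp\big]\le12(1-b).$$
Lemma 5 now gives $\gamma/(1-b)\le96/(a_*\tau^2)$.

Put $\mu=1-\beta^S=\delta\tau$. At $a_0$ we have $1-f\ge\mu$ by Lemma 5, and $1-f\ge\varepsilon$ because $R\ge2$. Thus (5) and (6) yield
$$\varepsilon\max\{\varepsilon,\mu\}\le\frac{3\chi(1)}{1-b}\lesssim\frac{S/\tau+S^2h}{\kappa}.$$

Lemma 5 also gives $a_0\le a_1<a_c$. Since $|f|<1$ on $[a_0,h]$, we must have $h<a_c$. Using Theorem 2(b) and $\mu\ge\frac12\min\{1,S\delta\}$, we get $S^2h\lesssim1+S^2\mu$. Similarly, $S/\tau=S\delta/\mu\le2\max\{1,S\delta\}\le2(1+S\mu)$. Therefore
$$\varepsilon\max\{\varepsilon,\mu\}\lesssim\frac{1+S^2\mu}{\kappa}.$$
If $S^2\mu\le1$, this gives $\varepsilon\lesssim\kappa^{-1/2}$. Otherwise it gives $\varepsilon\lesssim S^2/\kappa$.

Combining the three cases,
$$\varepsilon\lesssim\begin{cases}S/\kappa&\text{no momentum,}\\ \sqrt{S/\kappa}&\text{outer momentum only,}\\ \max\{\kappa^{-1/2},\,S^2/\kappa\}&\text{inner EMA only,}\\ \max\{\sqrt{S/\kappa},\,S^2/\kappa\}&\text{inner and outer EMA.}\end{cases}$$
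For small enough $c_0$, these bounds force $\varepsilon\le1/2$. Then $S/\log(1/\rho^*)\ge S/(2\varepsilon)$, which gives the stated lower bounds.

### C.2 Upper bounds

We use the classical fact that, on a quadratic with spectrum in $[p_0,p_1]$, tuned heavy ball and Nesterov momentum both have spectral radius at most $1-\sqrt{p_0/p_1}$ [12, 13]. Taking $\gamma=1$ and $b=0$, this settles the claim for $R=1$.

**No inner momentum.** Take $h=1$. Then $f=q=0$ and $p\in[S/(2\kappa),1]$. Plain averaging gives $t^*\lesssim\kappa$. Either outer momentum gives $t^*\lesssim\sqrt{S\kappa}$.

**No outer momentum.** Take $\gamma=1$, so that $\chi(z)=z\det(zI-F)$. For EMA momentum choose
$$\delta=\tfrac12\max\Big\{\frac1{S\sqrt\kappa},\frac S\kappa\Big\},\qquad h=\tfrac12\max\{S^{-2},S\delta\}.$$
For Nesterov momentum choose $\delta=(8\kappa)^{-1/2}$ and $h=1/8$.

In both cases $S\delta\le1/4$ and $\delta^2\le a\le1/8$. So $\xi<1$, and the eigenvalues of $F$ have modulus at most $\beta^{S/2}$. Lemma 6 bounds $f$, and we get $t^*\le6/\delta$.

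Each momentum rule includes zero momentum as a special case. These bounds therefore cover every entry but one.

**Inner EMA with outer Nesterov.** Let $K=1000$. For $S<2K$, the choice $\beta=0$ already gives $t^*\lesssim\sqrt\kappa$. Otherwise take $\delta=K/S\le1/2$ and $h=1$. We claim that for all $a\in[1/\kappa,1]$,
$$|f|\le\tfrac12,\qquad0\le\ell\le\frac p{250},\qquad p_0:=\frac{S^2}{8K^2\kappa}\le p\le\tfrac32 .\tag{7}$$

*Oscillating modes.* If $a\ge\delta^2$, then $\xi\le1/2$ and (3) applies. If $(1-\sqrt\beta)^2\le a\le\delta^2$, we use $|u_S|\le S\beta^{(S-1)/2}$ and write the diagonal entries of $F$ as $\frac12\operatorname{tr}F\pm\frac12(\delta-a)u_S$. In both ranges,
$$|F_{11}|,\ |f|\le(1+K)e^{-K/2}.$$
Since $0\le\ell=\beta^S-F_{11}f$, this proves (7) for these modes.

*Overdamped modes.* If $a<(1-\sqrt\beta)^2$, the eigenvalues of $M$ satisfy $0<\omega_-<\sqrt\beta<\omega_+<1$, and
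$$u_n=\omega_+^{n-1}\sum_{i<n}(\omega_-/\omega_+)^i .$$
So $0<u_n\le1/(1-\sqrt\beta)\le2/\delta$, and $u_n/n$ is nonincreasing. By (4),
$$\frac\ell p\le\frac{2u_S}S\le\frac4K,\qquad 0\le q\le\frac{a\beta}{\delta(1-\sqrt\beta)}\le\frac{\beta}{1+\sqrt\beta}\le\frac12 .$$
Hence $|f|=|\beta^S-q|\le1/2$. Also $u_{S+1}\ge\omega_+u_S\ge\beta u_S$, so $p\le1$. Finally, AM–GM gives $u_j\ge j\beta^{(j-1)/2}\ge j/2$ for $j\le1/\delta$, so $p\ge a/(8\delta^2)\ge p_0$. This proves (7).

*The outer step.* Choose
$$\gamma=\tfrac12,\qquad\rho=1-\tfrac12\sqrt{p_0/2}=1-\frac{S}{8K\sqrt\kappa},\qquad b=\rho^2 .$$
Let $g=\frac12\big(p+\ell/(1-f)\big)$, which lies in $[p/2,1)$ by (7). Then (1) becomes
$$\chi(z)=(z-f)Q(z)-\frac{\ell\,(z-1)\,G(z)}{2(1-f)},\qquad Q(z)=z^2-(1-g)G(z).\tag{8}$$

Since $(1-b)^2\le p_0/2\le g$, the quadratic $Q$ has nonreal roots $z_1,\bar z_1$, with $z_1$ in the open first quadrant. They satisfy $|z_1|=\rho\sqrt{1-g}$ and $|1-z_1|=\sqrt g$. For $|z|=\rho$ and $\operatorname{Im}z\ge0$,
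$$|z-z_1|\ge\frac{\rho g}2,\qquad|z-\bar z_1|\ge|\rho-\bar z_1|\ge\sqrt g-(1-\rho)\ge\frac{\sqrt g}2 .$$
The second inequality gives $|z-1|\le|z-\bar z_1|+\sqrt g\le3|z-\bar z_1|$. Since $\rho\ge3/4$, we obtain $|Q(z)|\ge p|z-1|/16$. By symmetry this holds on the whole circle.

On this circle $|z-f|\ge1/4$ and $|G(z)|\le3$. The first term of (8) therefore has modulus at least $p|z-1|/64$. The second has modulus at most $3\ell|z-1|\le3p|z-1|/250$, which is smaller. By Rouché's theorem, all three roots of $\chi$ lie in $|z|<\rho$. Since also $|f|<\rho$, we conclude that $t^*\le8K\sqrt\kappa$. ∎

If the inner velocities are reset each cycle, the outer optimizer acts on the spectrum $p$ alone. The bounds on $p$ in (7), or the choice $\beta=0$ when $S<2K$, then give time $O(\sqrt\kappa)$ with outer EMA momentum, as stated in Section 4.2.
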